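# Limits to the Stability of Median-Type Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing one observation moves the univariate median past at most one data point. We ask how nearly a regression method can do the same, counting the residuals that change sign at the worst dataset of size $n$. For the deepest line this count is of order $n$. In every dimension $p\ge2$ it is at least of order $\sqrt n$ for any estimator whose residuals have median zero and which is uniformly $\sqrt n$-consistent, in the double wedge metric, over the model with linear conditional median. Likewise, a Fisher-consistent functional with median-zero residuals is at best Hölder continuous of order $\frac12$ in this metric, on any total variation neighborhood of any model distribution. In simple regression we attain both rates, with a breakdown guarantee arbitrarily close to $\frac13$. If consistency is replaced by equivariance, the count for lines with median-zero residuals is still unbounded, and order $n^{1/4}$ can be achieved.

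*AMS subject classifications:* 62F35, 62J05, 52C30.

*Key words and phrases:* halving lines, lower bound, regression depth, sensitivity function.

## 1. INTRODUCTION

Consider observations $z=(x,y)$ with $x\in\mathbb R^{p-1}$ and $y\in\mathbb R$. A fit $\theta=(b,a)$ with slope $b$ and intercept $a$ leaves the residual $r(z,\theta)=y-x^tb-a$. Its regression depth $\mathrm{rdepth}(\theta,F)$, due to Rousseeuw and Hubert [11], is the least mass of $F$ swept out in tilting the hyperplane to a vertical position. The deepest regression (DR) maximizes this quantity.

Van Aelst and Rousseeuw [12] studied DR on the model $\mathscr H$ of all distributions $H$ with a positive density whose conditional median is a hyperplane $\theta(H)$. They proved Fisher consistency and found the breakdown value $\frac13$. From influence and sensitivity functions at elliptical distributions they concluded that one outlier has little effect. Their main tool is the metric $d_H(\theta,\theta')$, the mass of the double wedge between two fits. For $H\in\mathscr H$ they showed that

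$$\mathrm{rdepth}(\theta,H)=\tfrac12-d_H(\theta,\theta(H)),\tag{1}$$

and that $\{\theta:\mathrm{rdepth}(\theta,H)\ge k\}$ is compact for $k>0$ [12, Lemmas 2, 4, 5 and Theorem 1].

In this metric the univariate median has a much stronger property. The effect of one observation is bounded at *every* dataset, including those that already contain outliers. We investigate whether the conclusion of [12] can be strengthened in this way, either for DR or for another method.

**Definition 1.** For a finite measure $F$ on $\mathbb R^p$ put

$$S_F(\theta)=\int\operatorname{sgn}r(z,\theta)\,dF,\qquad D_F(\theta,\theta')=\frac12\int|\operatorname{sgn}r(z,\theta)-\operatorname{sgn}r(z,\theta')|\,dF .$$

An estimator or functional is *balanced* if zero is always a median of its residuals.

The function $D_F$ is a pseudometric, equal to $d_F$ when $F$ is a distribution with a density. Balanced methods include $L^1$ regression and every slope estimator completed by the median intercept.

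A *dataset* $Z$ is a set of $n$ points in general position: no $p+1$ lie on a hyperplane, and no $p$ lie on a vertical one. In $S_Z$ and $D_Z$ we use the counting measure. Two datasets are *neighbors* if they differ in at most one point.

**Definition 2.** The *sensitivity*, *imbalance* and *accuracy* of an estimator $T$ are

$$\gamma_n=\sup_{Z,Z'\text{ neighbors}}D_Z(T(Z),T(Z')),\qquad \beta_n=\frac1n\sup_Z|S_Z(T(Z))|,$$

$$\rho_n=\min\{\rho\ge0:\ P_H[d_H(T(Z),\theta(H))>\rho]\le\tfrac14\text{ for all }H\in\mathscr H\},$$

where in the last line $Z$ is an i.i.d. sample from $H$.

A balanced estimator has $\beta_n\le p/n$. The univariate median is balanced, with $\gamma_n\le1$ and $\rho_n=O(n^{-1/2})$. Our main result is that for $p\ge2$ *every* estimator satisfies

$$(\gamma_n+1)\,(\rho_n+\beta_n+n^{-1/2})\ge c_p>0 .\tag{2}$$

So once there is a regressor, these three properties of the median are incompatible.

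Later work on DR has established its minimax rates under contamination (Gao [6]) and examined its finite-sample breakdown (Zuo [13]). General lower bounds on contamination bias (He and Simpson [7]) and on empirical sensitivity (Iverson *et al.* [8]) concern perturbations of the model or of samples from it.

Closest to (2) are the stability–accuracy trade-offs of Chakraborty, Luo and Barber [3]. As is usual for such bounds, we pass between samples from two model distributions one observation at a time. However, comparing the two endpoints only gives a constant bound here, because by (1) the distance between two true fits is at most the total variation distance between the distributions. We show instead that balance forces a long detour between nearby endpoints. We know of no earlier lower bound on $\gamma_n$ that grows with $n$.

Section 2 treats the deepest line. Section 3 proves (2) and its analogue for functionals, and Section 4 shows that the resulting rates for balanced methods are sharp when $p=2$. Section 5 replaces consistency by equivariance.

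We write $\|F-F'\|=\sup_B|F(B)-F'(B)|$. We also use the following *VC bound* [4, Chapters 3 and 4]. For an i.i.d. sample from any distribution, take the largest deviation of a count from its expectation, over all halfspaces and symmetric differences of two halfspaces. Its mean is at most $C_p\sqrt n$. This controls $S_Z$ and $D_Z$ uniformly in the fits.

## 2. THE DEEPEST LINE

For $p=2$ put $V_F(\theta,v)=\int\operatorname{sgn}(x-v)\operatorname{sgn}r(z,\theta)\,dF$. The two masses swept out by tilting at $v$ have sum $F(r\ne0)$ and difference $V_F(\theta,v)$. Hence Definition 1 of [12] becomes

$$\mathrm{rdepth}(\theta,F)=\tfrac12\Big(F(r\ne0)-\sup_v|V_F(\theta,v)|\Big).\tag{3}$$

**Theorem 1.** *Let $p=2$ and let $\Delta\ge0$ be an integer. Suppose that $T(Z)$ always lies in the convex hull of the fits whose empirical depth is within $\Delta/n$ of the maximum. Then*

$$\gamma_n\ge\frac n{8(\Delta+2)}-4 .$$

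This covers every rule for selecting or averaging deepest fits. With $\Delta=2$ it also covers the convention in which zero residuals count toward the depth.

*Proof.* Take $j\in\{\Delta+1,\Delta+2\}$ with the parity of $n$. Put $u=\lceil(n-j)/8\rceil$ and $k=(n-3j-6u)/2$. Then $k\le u-j$ and $k/j\ge n/(8j)-4$, so we may assume $k>0$. For $\sigma=\pm1$ let $Z^\sigma$ consist of eleven tiny clusters:

| $x$ | $-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | $10$ | $-4\sigma$ | $10$ | $-10$ | $0$ | $1/4$ | $0$ | $-10$ | $10$ | $4\sigma$ | $10$ |
| size | $u$ | $j$ | $u$ | $u$ | $k$ | $j$ | $k$ | $u$ | $u$ | $j$ | $u$ |

The two datasets share all clusters except those at $x=\pm4$, and their union is in general position. Below, $o(1)$ refers to shrinking the clusters.

For the line $y=\sigma x+\frac18$, the partial sums of the residual signs from left to right stay in $[0,2u-j]$ and end at $2u-j$. So this line has $\sup_v|V_{Z^\sigma}|=2u-j$. By (3), any line $f$ within $\Delta/n$ of the maximal depth has $\sup_v|V_{Z^\sigma}|<2u+j$. The sum of its residual signs over any $x$-interval is therefore less than $2u+j$ in absolute value.

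It follows that $f$ has a nonpositive residual in the first three clusters, and one in the last three. Hence $f(x)\ge\sigma x-o(1)$ for $|x|\le\frac52$, and the clusters at $x=\pm2$ and $x=\sigma$ lie below $f$. If the central cluster did too, the five middle clusters would have sign sum at most $-2u-j$. Thus $f(0)\le\frac14+o(1)$. Since $f(\sigma)\ge1-o(1)$, the cluster at $x=-\sigma$ lies above $f$.

These conclusions about the clusters at $x=\pm1$ are preserved under convex combinations. So $T(Z^+)$ and $T(Z^-)$ give opposite signs to $2k$ common points. The datasets are $2j$ replacements apart, which gives $2k\le2j\gamma_n$. ∎

## 3. A LOWER BOUND IN ALL DIMENSIONS

We first note that a nearly balanced fit cannot jump over another one in a short step.

**Lemma 1.** *If the slope of $\phi$ lies on the segment joining the slopes of $\theta_0$ and $\theta_1$, then*

$$D_F(\theta_0,\phi)\le2D_F(\theta_0,\theta_1)+\tfrac12|S_F(\theta_0)|+\tfrac12|S_F(\phi)| .$$

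*Proof.* Let $\theta$ be a convex combination of $\theta_0$ and $\theta_1$ parallel to $\phi$. Its residuals lie between theirs, so $D_F(\theta_0,\theta)\le D_F(\theta_0,\theta_1)$. Consequently $|S_F(\theta)|\le|S_F(\theta_0)|+2D_F(\theta_0,\theta_1)$. For parallel fits, $2D_F(\theta,\phi)=|S_F(\theta)-S_F(\phi)|$. Now apply the triangle inequality. ∎

The next lemma contains the main construction. For $p=2$ it puts clusters along a parabola and adds counterweights, so that a balanced line must cut off the mass of exactly one cluster. Moving a few counterweights transfers the conditional median from the first cluster to the last. A balanced line can only follow by visiting all the clusters in between.

**Lemma 2.** *Let $p\ge2$ and $H\in\mathscr H$. Let $M\ge2$ be an integer and let $\mu>0$ satisfy $\alpha:=pM\mu<\frac12$. There exist $F_0,F_1\in\mathscr H$ with*

$$\|F_0-F_1\|\le3\mu,\qquad\|F_i-H\|\le3\alpha,$$

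*whose mixtures $F_t=(1-t)F_0+tF_1$ have the following property. For any $1\le J<M$, any fits $\psi_0=\theta(F_0),\psi_1,\dots,\psi_J=\theta(F_1)$ and any $t_0,\dots,t_{J-1}\in[0,1]$, there is a $j<J$ with*

$$4D_{F_{t_j}}(\psi_j,\psi_{j+1})+|S_{F_{t_j}}(\psi_j)|\ge\mu .$$

*Proof.* After subtracting a linear function from $y$ we may assume $\theta(H)=0$. Let $v_1,\dots,v_p$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^{p-1}$. For $s=1,\dots,M$, *ring* $s$ consists of the $p$ points $(sv_i,s^2)$, and *shell* $s$ is the compact set of slopes

$$\{b:\max_iv_i^tb=2s\}.$$

Let $A$ be the measure of total mass $\alpha$ which spreads mass $\mu$ uniformly over a small ball around each point of each ring.

Take $b$ in shell $s$. On ring $s'$ we have $y-x^tb\ge(s'-s)^2-s^2$, and the value $-s^2$ is attained on ring $s$. If the balls are small enough, there is thus a fit with slope $b$ and intercept within $\frac12$ of $-s^2$ which has $A$-mass exactly $\mu$ below it, all belonging to ring $s$. Choosing one such fit for each slope in each shell gives a bounded family $\Phi$. For $\phi,\phi'\in\Phi$ from different shells,

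$$S_A(\phi)=\alpha-2\mu,\qquad D_A(\phi,\phi')=2\mu .\tag{4}$$

Now multiply $y$ by a small $\delta>0$ in $A$, and rescale $\Phi$ and the shells accordingly. This preserves (4) and makes $|r(z,\phi)|<\frac12$ for all $\phi\in\Phi$ and all $z$ in the support of $A$. Pick $\theta_0\in\Phi$ from shell 1 and $\theta_1\in\Phi$ from shell $M$. For $i=0,1$ let $C_i$ be the image of $A$ under

$$(x,y)\mapsto(x,\;y-\operatorname{sgn}r(z,\theta_i)),$$

and let $H_i$ be the image of $H$ under $(x,y)\mapsto(x,y+(x^t,1)\theta_i)$. Define

$$F_i=(1-2\alpha)H_i+A+C_i .$$

With respect to every $\phi\in\Phi$, the image of $z$ in $C_i$ has residual sign $-\operatorname{sgn}r(z,\theta_i)$. So the parts of $A+C_i$ above and below $\theta_i$ have the same $x$-marginal. Hence $F_i\in\mathscr H$ and $\theta(F_i)=\theta_i$. Also $S_{A+C_i}(\phi)=0$ for all $\phi\in\Phi$, by (4).

The maps defining $C_0$ and $C_1$ agree outside a set of $A$-mass $2\mu$. As $\delta\to0$ we have $\|H_i-H\|\to0$ and $\sup_\Phi|S_{H_i}|\to0$, because $H$ has a density. For small $\delta$ we therefore obtain the two stated norm bounds, together with $|S_{F_t}(\phi)|\le\mu$ for all $t$ and all $\phi\in\Phi$.

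The polygonal path through the slopes of $\psi_0,\dots,\psi_J$ meets all $M$ shells, by continuity of $\max_iv_i^tb$. Since $J<M$, some segment $j$ meets two of them. Let $\phi,\phi'\in\Phi$ be the corresponding fits. By (4) and Lemma 1,

$$2\mu\le D_{F_{t_j}}(\phi,\phi')\le4D_{F_{t_j}}(\psi_j,\psi_{j+1})+|S_{F_{t_j}}(\psi_j)|+\mu .\qquad∎$$

For distributions with positive densities, the univariate median satisfies $d_F(T(F),T(F'))\le\|F-F'\|$. In regression no such bound holds, whatever the constant and however small the neighborhood of the model.

**Theorem 2.** *Let $p\ge2$ and let $T$ be a balanced functional which is Fisher-consistent on $\mathscr H$. For every $H\in\mathscr H$, $0<\varepsilon\le1$ and $0<\tau\le\varepsilon/(2p)$, there are distributions $F,F'$ with positive densities, both within total variation distance $\varepsilon$ of $H$, such that*

$$\|F-F'\|\le\tau\qquad\text{and}\qquad d_F(T(F),T(F'))\ge\frac1{34}\sqrt{\varepsilon\tau/p}.$$

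*Proof.* Apply Lemma 2 with $J=\lfloor\sqrt{\varepsilon/(2p\tau)}\rfloor$, $M=J+1$ and $\mu=J\tau/3$. Then $3\alpha\le2pJ^2\tau\le\varepsilon$. Take $t_j=j/J$ and $\psi_j=T(F_{j/J})$. Consecutive distributions are within $\tau$ of each other, and $S_{F_{t_j}}(\psi_j)=0$. So some step has length at least

$$\frac\mu4=\frac{J\tau}{12}\ge\frac1{24}\sqrt{\frac{\varepsilon\tau}{2p}}.\qquad∎$$

**Theorem 3.** *For each $p\ge2$ there is a $c_p>0$ such that (2) holds for all $n$ and all estimators. In particular, a balanced estimator with $\rho_n=O(n^{-1/2})$ has $\liminf\gamma_n/\sqrt n>0$.*

*Proof.* Put $\kappa=\rho_n+\beta_n+n^{-1/2}$ and $\mu=(8+10C_0)\kappa$, where the constant $C_0$ is specified below and depends only on $p$. If $\mu>1/(24p)$, then (2) is immediate. Otherwise apply Lemma 2 to any $H\in\mathscr H$ with $M=\lfloor1/(3p\mu)\rfloor\ge8$. Note that $M-3\ge1/(6p\mu)$.

Draw i.i.d. pairs $(z_i,z_i')$ with marginals $F_0$ and $F_1$ and with $P(z_i\ne z_i')\le3\mu$. Each

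$$Z_i=\{z_1',\dots,z_i',z_{i+1},\dots,z_n\},\qquad0\le i\le n,$$

is almost surely in general position, and its expected counting measure is $nF_{i/n}$. Consider three events.

(i) At most $30\mu n$ indices have $z_i\ne z_i'$.

(ii) For all $i$ and all fits, $|D_{Z_i}/n-D_{F_{i/n}}|$ and $|S_{Z_i}/n-S_{F_{i/n}}|$ are at most $C_0n^{-1/2}$.

(iii) Both $d_{F_0}(T(Z_0),\theta(F_0))$ and $d_{F_1}(T(Z_n),\theta(F_1))$ are at most $\rho_n$.

Event (i) has probability at least $0.9$ by Markov's inequality. For (ii), split each deviation into a forward partial sum over the $z_i'$ and a backward one over the $z_i$. The supremum norms of these partial sums are submartingales. Doob's inequality and the VC bound therefore give probability at least $0.9$ for a suitable $C_0$. Event (iii) has probability at least $\frac12$. So we can fix an outcome in all three events.

Choose $0=i_0\le\dots\le i_{M-3}=n$ such that each block contains at most

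$$\ell=\lceil30\mu n/(M-3)\rceil\le181p\mu^2n$$

actual replacements, where we used $\mu^2n\ge1$. Then

$$D_{Z_{i_j}}(T(Z_{i_j}),T(Z_{i_{j+1}}))\le\ell(\gamma_n+1),$$

because the points retained throughout the block contribute at most $\ell\gamma_n$, and the others at most $\ell$.

Apply Lemma 2 to the sequence

$$\theta(F_0),\ T(Z_{i_0}),\ \dots,\ T(Z_{i_{M-3}}),\ \theta(F_1),$$

which has $M-1$ steps. Use $t=0$ for the first step and $t=i_j/n$ for the step leaving $T(Z_{i_j})$. By (ii) and (iii),

$$\mu\le4\rho_n+\beta_n+5C_0n^{-1/2}+\frac{4\ell(\gamma_n+1)}n\le\frac\mu2+724p\mu^2(\gamma_n+1).$$

Hence $(\gamma_n+1)\mu\ge1/(1448p)$, which proves (2). ∎

Neither theorem assumes equivariance. Moreover, (2) gives $\gamma_n\to\infty$ as soon as $\rho_n$ and $\beta_n$ tend to zero, at any rate.

## 4. ATTAINING THE BOUND

Let $p=2$. We combine regression depth with a sign statistic in the tradition of Brown and Mood [2], weighted by the ranks of $x$.

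For a distribution $F$ and a slope $b$, let $\theta_F(b)=(b,\operatorname{med}_F(y-bx))$, taking the midpoint of the median interval. Let $s_{F,b}(z)$ be the sign of the residual from this line. On the line itself we give $s_{F,b}$ a constant value in $[-1,1]$ for which $\int s_{F,b}\,dF=0$. Put

$$u_F(x)=\int\operatorname{sgn}(x-x')\,dF(x',y'),\qquad Q_F(b)=\int u_F\,s_{F,b}\,dF,$$

$$\mathrm{def}_F(\theta)=\tfrac12-\mathrm{rdepth}(\theta,F),\qquad e_F(b)=\inf_a\mathrm{def}_F((b,a)).$$

The function $Q_F$ is nonincreasing (Lemma 3 in the Appendix). We solve $Q_F(b)=q_F$ for a target $q_F$ that is steered by the depth.

**Definition 3.** For $0<\eta\le1$ let $\Lambda=4+8/\eta$ and

$$q_F=\tfrac12\Big[\sup_b\,(Q_F-\Lambda e_F)(b)+\inf_b\,(Q_F+\Lambda e_F)(b)\Big],$$

$$B_F=\{b:\ Q_F(b+)\le q_F\le Q_F(b-)\}.$$

Define $T_\eta(F)=\theta_F(b_F)$, where $b_F$ is the midpoint of the interval $B_F$. If $B_F$ is unbounded we take its point nearest to zero, and if it is empty we take $b_F=0$.

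**Theorem 4.** *For $p=2$ the functional $T_\eta$ is balanced and has the following properties.*

(a) *It is Fisher-consistent on $\mathscr H$, with breakdown value at least $1/(3+\eta)$ at each $H\in\mathscr H$.*

(b) *If $F,F'$ have positive densities and are within total variation distance $\frac1{10}$ of some $H\in\mathscr H$, then*

$$d_F(T_\eta(F),T_\eta(F'))\le6\sqrt{\|F-F'\|/\eta}.$$

(c) *Applied to empirical distributions, it has $\gamma_n\le5\sqrt{n/\eta}+8$ and $\rho_n\le Cn^{-1/2}$ for an absolute constant $C$.*

The Appendix contains the proof. Thus for $p=2$ the orders $\sqrt\tau$ and $\sqrt n$ in Theorems 2 and 3 are optimal. Compared with the deepest line, an arbitrarily small concession in breakdown value reduces the sensitivity from order $n$ to order $\sqrt n$.

## 5. EQUIVARIANCE AND HALVING LINES

One might hope to recover bounded sensitivity by giving up consistency on the large model $\mathscr H$. For equivariant balanced lines this also fails.

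For even $m$, a *halving line* of $m$ planar points, no three collinear, passes through two of them and splits the rest equally. Let $h(m)$ be the largest possible number of halving lines. Improving a construction of Tóth, Nivasch [9] proved that for some $c>0$ and all large even $m$,

$$h(m)\ge c\,m\,f(m),\qquad f(m)=\frac{\exp\sqrt{\ln4\,\ln m}}{\sqrt{\ln m}}.\tag{5}$$

Regression equivariance means that adding a linear function to $y$ adds it to the fit. Scale equivariance includes the reflection $y\mapsto-y$.

**Theorem 5.** *Let $p=2$.*

(a) *Every balanced, regression and scale equivariant estimator satisfies $\gamma_n\ge n/(8m)-2$ whenever $h(m)>2n$. Consequently $\gamma_n\ge c'f(n)$ for all large $n$, with an absolute constant $c'>0$.*

(b) *There is a balanced, regression, scale and affine equivariant estimator with $\gamma_n\le36n^{1/4}+O(1)$.*

Both parts are proved in the Appendix. The lower bound exceeds every power of $\log n$. The upper bound adapts the argument by which Dey [5] proved $h(m)=O(m^{4/3})$. A recent preprint [10] lowers the exponent $\frac43$, so part (a) cannot yield the order $n^{1/4}$.

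## 6. CONCLUSIONS

The insensitivity to single outliers reported in [12] does not extend from the model to all datasets. It fails for every nearly deepest line. It also fails, in each dimension $p\ge2$, for every estimator that is uniformly consistent on $\mathscr H$ and asymptotically balanced. Among balanced lines that are uniformly $\sqrt n$-consistent, the best possible sensitivity has exact order $\sqrt n$.

These are worst-case statements, so they do not contradict the averaged sensitivity surfaces of [12]. We have not determined the optimal order for $p>2$, nor closed the gap in Theorem 5. We also do not know whether a consistent method that is far from balanced at some datasets can have bounded sensitivity.

## APPENDIX

Throughout the Appendix $p=2$. "Empirical" refers to the empirical distribution of a dataset.

**Lemma 3.** (i) $|Q_F|\le4e_F$.

(ii) *If $\|F-F'\|\le\tau$, then $\int|s_{F,b}-s_{F',b}|\,dF\le2\tau$, $|Q_F-Q_{F'}|\le6\tau$ and $|e_F-e_{F'}|\le\tau$.*

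(iii) *$Q_F$ is nonincreasing. It is strictly decreasing if $F$ dominates a measure with positive density. For $b<b'$,*

$$D_F(\theta_F(b),\theta_F(b'))\le\sqrt{Q_F(b)-Q_F(b')}+\xi,$$

*with $\xi=0$ if $F$ has a density and $\xi=3/n$ if $F$ is empirical.*

*Proof.* (i) Let $\theta$ have slope $b$. By (3), both $|V_F(\theta,v)|$ and $|S_F(\theta)|$ are at most $2\,\mathrm{def}_F(\theta)$. Averaging $V_F$ over the $x$-marginal gives $|\int u_F\operatorname{sgn}r\,dF|\le2\,\mathrm{def}_F(\theta)$. The difference $s_{F,b}-\operatorname{sgn}r$ has constant sign, so its $L^1(F)$ norm is $|S_F(\theta)|$. Hence $|Q_F(b)|\le4\,\mathrm{def}_F(\theta)$.

(ii) The difference $s_{F,b}-s_{F',b}$ also has constant sign, so its $L^1(F)$ norm is $|\int s_{F',b}\,d(F-F')|\le2\tau$. Changing the weight $u_F$ and the integrating measure each cost at most $2\tau$ more. The bound for $e_F$ holds because depth is an infimum of probabilities.

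(iii) Let the two lines cross at $x_0$. Both $s_{F,b}-s_{F,b'}$ and $u_F(x)-u_F(x_0)$ are nonnegative for $x>x_0$ and nonpositive for $x<x_0$. The first has integral zero, so

$$Q_F(b)-Q_F(b')=\int|u_F(x)-u_F(x_0)|\,|s_{F,b}-s_{F,b'}|\,dF .$$

This gives the monotonicity statements.

Put $D'=\frac12\int|s_{F,b}-s_{F,b'}|\,dF$. In the empirical case $F(|u_F-u_F(x_0)|\le t)\le t+1/n$, so the right side is at least

$$\int_0^\infty2(D'-t-1/n)_+\,dt=(D'-1/n)_+^2 .$$

Each line contains at most two points, so $D_F(\theta_F(b),\theta_F(b'))\le D'+2/n$. When $F$ has a density, the terms in $1/n$ are absent. ∎

*Proof of Theorem 4.* Let $e^*=\inf_be_F(b)$, and let $U$ and $W$ be the supremum and infimum in Definition 3. Taking slopes with $e_F(b)\to e^*$ shows that $W\le U+2\Lambda e^*$. By Lemma 3(i) it also shows that $U\ge-(\Lambda+4)e^*$. In particular $q_F\le U+\Lambda e^*$.

If $b^+$ attains $U$ to within $\kappa>0$, it follows that $Q_F(b^+)\ge q_F-\kappa$ and $(\Lambda-4)e_F(b^+)\le(\Lambda+4)e^*+\kappa$. Treating $W$ symmetrically, we obtain slopes $b^\pm$ with

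$$e_F(b^\pm)\le(1+\eta)e^*+\kappa,\qquad Q_F(b^-)-\kappa\le q_F\le Q_F(b^+)+\kappa .\tag{6}$$

For empirical $F$ all extrema are attained, so (6) holds with $\kappa=0$ and $B_F$ is nonempty.

*Part (a).* Let $F=(1-\varepsilon)H+\varepsilon G$ with $0\le\varepsilon<1/(3+\eta)$. The fit $\theta(H)$ shows that $e^*\le\varepsilon/2$. So $b^\pm$ are slopes of fits whose depth relative to $H$ is at least $\frac12-(3+\eta)\varepsilon/2-2\kappa$. For small $\kappa$ they therefore lie in a compact interval $[b_1,b_2]$ independent of $G$.

Letting $\kappa\to0$ gives $Q_F(b_1)\ge q_F\ge Q_F(b_2)$. By strict monotonicity, $B_F$ is a single point of $[b_1,b_2]$. The median intercept is also bounded, since $\varepsilon<\frac12$.

When $\varepsilon=0$, the compact depth regions shrink to $\theta(H)$ as $\kappa\to0$. Hence $b_H$ is the true slope and $T_\eta(H)=\theta(H)$.

*Part (b) and the sensitivity.* If $\|F-H\|\le\frac1{10}$, then $e^*\le\frac1{10}$, and $b^\pm$ are slopes of fits with $H$-depth at least $\frac15-2\kappa$. As above, $B_F$ is nonempty.

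Let $F,F'$ be as in (b), or both empirical, with $\|F-F'\|\le\tau$. By Lemma 3(ii), $|q_F-q_{F'}|\le(6+\Lambda)\tau$. So for $b\in B_F$ and $b'\in B_{F'}$, the function $Q_F$ varies by at most $(12+\Lambda)\tau\le24\tau/\eta$ on the open interval between $b$ and $b'$.

Apply Lemma 3(iii) inside this interval and pass to its endpoints. Since $\theta_F(\cdot)$ is continuous, this passage costs nothing for positive densities and at most $2/n$ in the empirical case. Lemma 3(ii) bounds $D_F(\theta_F(b'),\theta_{F'}(b'))$ by $\tau$ and by $\tau+2/n$, respectively. Therefore

$$D_F(\theta_F(b),\theta_{F'}(b'))\le\sqrt{24\tau/\eta}+\tau+7/n,\tag{7}$$

where the last term is omitted for densities. This proves (b), and $\tau=1/n$ gives the bound on $\gamma_n$.

*Accuracy.* Let $F$ be empirical. If two lines $\theta,\theta'$ cross at $x_0$, then $2D_F(\theta,\theta')=|V_F(\theta,x_0)-V_F(\theta',x_0)|$. For parallel lines the same holds with $S_F$. Thus

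$$D_F(\theta,\theta')\le\mathrm{def}_F(\theta)+\mathrm{def}_F(\theta').$$

Put $d=\mathrm{def}_F(\theta(H))$. By (6) there are fits $\theta^\pm$ with $\mathrm{def}_F(\theta^\pm)\le2d$, and a point $b_0\in B_F$ between their slopes. Then $D_F(\theta(H),\theta^+)\le3d$, and Lemma 1 gives $D_F(\theta^+,\theta_F(b_0))\le10d+1/n$. Using (7) with $F'=F$, we find

$$D_F(\theta(H),T_\eta(F))\le13d+8/n .$$

For a sample from $H$, the VC bound shows that $d$ and $\sup|D_F-d_H|$ have expectation $O(n^{-1/2})$, uniformly in $H$. Markov's inequality completes the proof. ∎

*Proof of Theorem 5(a).* Let $w$ be the largest even integer not exceeding $n/(2m)$. It suffices to prove $4\gamma_n+3\ge w$, so suppose the contrary.

Take $m$ points with distinct abscissae and $K>2n$ halving lines $\phi_1,\dots,\phi_K$. Replace each point by $w/2$ points slightly above it and $w/2$ slightly below it, and perturb these into general position. The resulting set $A$ avoids the lines and satisfies

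$$S_A(\phi_k)=0,\qquad D_A(\phi_k,\phi_l)\ge w\quad(k\ne l).$$

The inequality holds because each of the two lines bisects a cluster which the other leaves on one side. After affine changes of $x$ and of $y$, half of $A$ has $x<-1$ and half has $x>1$, while $|y|<\frac14$ and $|\phi_k(x)|<\frac14$ on $A$. The extreme slopes $b_{\min}$ and $b_{\max}$ of the $\phi_k$ then lie in $(-\frac14,\frac14)$.

Call a dataset $Z\supset A$ *admissible* if each point of $Z\setminus A$ lies above all the $\phi_k$ or below all of them, and the numbers of the two kinds differ by at most one. We claim that at least one of the following holds.

(L) The slope of $T(Z)$ is less than $b_{\max}$ for all admissible $Z$.

(R) The slope of $T(Z)$ is greater than $b_{\min}$ for all admissible $Z$.

Otherwise take a counterexample to each. They can be joined by at most $2n$ replacements through admissible datasets, passing through a generic one to keep general position. The slope of each $\phi_k$ lies between two consecutive estimated slopes. As $K>2n$, two of the lines share a step. Lemma 1 then gives $w\le2(2\gamma_n+\frac32)$, a contradiction.

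The claim also applies to a small perturbation $A'$ of $A$ having no abscissa in common with $A$. Reflecting a set and its lines by $y\mapsto-y$ interchanges (L) and (R). So we may assume that $A$ satisfies (L) and $A'$ satisfies (R).

Apply $y\mapsto y-x$ to $A$ and its lines, and $y\mapsto y+x+a$ to $A'$ and its lines. Here $|a|<1$ is chosen to put the union in general position. By regression equivariance, (L) and (R) persist.

On either set, the residual sign from any line of the other set is now determined by $\operatorname{sgn}x$. Add $n-2mw$ points, far above and far below in nearly equal numbers. The resulting dataset is admissible for both sets. Its estimated slope is below $-\frac34$ and above $\frac34$, which is impossible.

For the last assertion take an even $m$ with $0\le m-Cn/f(n)<2$, where $C\ge1$. For large $n$ we have $m\le n$ and $\ln m\ge\ln n-\sqrt{\ln4\ln n}$, hence $f(m)\ge f(n)/4$. By (5), $h(m)>2n$ if $C$ is a sufficiently large constant. ∎

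For part (b), put $L=36n^{1/4}$ and write $\theta_Z(b)$ for the line with slope $b$ and median intercept. Call $[c,c']$ *long* for $Z$ if $D_Z(\theta_Z(c),\theta_Z(c'))>L$. A *chain* is a sequence of pairs $(Z_j,[c_j,c_j'])$ in which consecutive datasets are neighbors, each interval is long for its dataset, and $c_j'<c_{j+1}$.

**Lemma 4.** *Every chain has fewer than $n$ terms.*

*Proof.* We follow the convex chain argument of Dey [5], with several levels and a changing point set. Suppose that a chain has $n$ terms. Note that then $L<n$.

Counting a reinserted point as new, at most $2n$ points occur. Perturb them so that all pairwise slopes are finite, distinct, and different from the $c_j$ and $c_j'$. Each distance in the definition of a chain changes by at most 2.

Let $b$ increase from $c_1$ to $c_n'$, switching to $Z_j$ at $b=c_j$. Let $W_k(b)$ consist of the $k$ current points with the smallest values of $y-bx$, taken right-continuous in $b$.

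For $k_0=\lfloor n/2\rfloor$, the symmetric difference of $W_{k_0}(c_j)$ and $W_{k_0}(c_j')$ has more than $L-3$ elements. Consider the $K=\lfloor L/8\rfloor+1$ levels $k$ with $k_0-L/8\le k\le k_0$. For each of these the symmetric difference has at least $L/2$ elements. So $W_k$ exchanges one point for another at least $L/4$ times in $(c_j,c_j')$. Joining all pairs exchanged at these levels, other than at the switches, gives a straight-line graph with $E\ge nKL/4$ distinct edges.

For each level, place a token on every point of $W_k(c_1)$. At an exchange, move the token from the departing point to the entering one. At a switch of datasets $W_k$ changes by at most one element, and there we discard the old token and create a new one. This uses at most $2nK$ tokens in all. Each token moves to the right along edges of increasing slope, so it traces a convex path. At any time $c$ in its life, its position minimizes $y-cx$ over that path.

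Suppose that an edge of token 1 with slope $b$ crosses an edge of token 2 with slope $b'>b$ at a point $P$. For a given ordered pair of tokens and a given $c$, at most one crossing has $b<c<b'$. Indeed, a path with slopes below $c$ meets a path with slopes above $c$ at most once. Hence there are at most $2(2nK)^2$ crossings for which token 1 is discarded or token 2 is created during $(b,b')$.

For any other crossing, let $g_i(c)$ be the value of $y-cx$ at token $i$. These functions are continuous on $[b,b']$, with $g_1(b)>g_2(b)$ and $g_1(b')<g_2(b')$. So they agree at some $c\in(b,b')$. At that time token 1 is to the right of $P$ and token 2 is to the left, so they occupy distinct points on a line of slope $c$. These two points and the two levels determine $c$, the tokens, and hence the crossing. This accounts for at most $(2n)^2K^2$ further crossings.

By the crossing lemma [1], any drawing of a simple graph with $v$ vertices and $E\ge4v$ edges has at least $E^3/(64v^2)$ crossings. Here $v\le2n$ and $E\ge8n$, so

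$$(nKL/4)^3\le64\,(2n)^2\cdot12n^2K^2 .$$

Since $K\ge L/8$, this gives $L^4\le1572864\,n<36^4n$, a contradiction. ∎

*Proof of Theorem 5(b).* Let $N^+(Z,b)$ be the maximal length of a chain with intervals in $(b,\infty)$ whose first dataset is a neighbor of $Z$. Let $N^-(Z,b)$ be the maximal length of a chain with intervals in $(-\infty,b)$ whose last dataset is a neighbor of $Z$. The empty chain is allowed. Both numbers are finite by Lemma 4, and

$$G_Z(b)=N^-(Z,b)-N^+(Z,b)$$

is nondecreasing in $b$.

Let $I_Z$ be the convex hull of the pairwise slopes of $Z$. To the left of $I_Z$ the residual order of $Z$ is constant, so no interval there is long for a neighbor of $Z$. Hence $G_Z\le0$ to the left of $I_Z$, and similarly $G_Z\ge0$ to its right.

The points $b\in I_Z$ with $G_Z\le0$ on $(-\infty,b)$ and $G_Z\ge0$ on $(b,\infty)$ therefore form a nonempty compact interval. Let $b(Z)$ be its midpoint, and put $T(Z)=\theta_Z(b(Z))$. This estimator is balanced. Regression, scale and affine transformations act affinely on slopes and map chains to chains, interchanging $N^+$ and $N^-$ when they reverse the order. So $T$ is equivariant.

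Let $Z,Z'$ be neighbors with $b(Z)<b(Z')$. Suppose that

$$b(Z)<b_1<c<c'<b_2<b(Z')$$

and that $[c,c']$ is long for both datasets. Prepending $(Z',[c,c'])$ to a chain gives $N^+(Z,b_1)\ge N^+(Z',b_2)+1$. Appending $(Z,[c,c'])$ gives $N^-(Z',b_2)\ge N^-(Z,b_1)+1$. Thus $G_{Z'}(b_2)\ge G_Z(b_1)+2\ge2$, contradicting $b_2<b(Z')$.

So no interval strictly between the two slopes is long for both datasets. By Lemma 3(ii), the distances defining longness for $Z$ and for $Z'$ differ by $O(1)$. Letting $c\downarrow b(Z)$ and $c'\uparrow b(Z')$, as in the proof of (7), shows that both $D_Z(T(Z),T(Z'))$ and $D_{Z'}(T(Z),T(Z'))$ are at most $L+O(1)$. When $b(Z)=b(Z')$, Lemma 3(ii) bounds them by $O(1)$. ∎
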